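\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A Kaplan--Yorke law for the failure of low-rank Kalman filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The low-rank Kalman filter of Bonnabel and Sepulchre corrects its estimate in an $r$-dimensional subspace carried by the linearized model. For topological reasons it is not a global contraction. This paper computes what the obstruction costs, for the discrete-time extended filter. Consider a uniformly observable, Lyapunov regular orbit of a $C^2$ system with uniform derivative bounds and exponents $\lambda_1>0>\lambda_{r+1}$. Let the initial and measurement errors be Gaussian of size $\eta$, and the initial subspace uniformly distributed. For $0<a<1$, the probability that the error exceeds $\eta^{1-a}$ within a time of order $\log(1/\eta)$ is $\eta^{a\nu_r+o(1)}$, where $\nu_r$ is given by the Kaplan--Yorke formula applied to $-\lambda_{r+1},\dots,-\lambda_1$. For i.i.d.\ linear or toral dynamics with model noise and a two-sided mixing condition, failure occurs from every initial subspace after a mean time polynomial in $1/\eta$, with an exponent that is identified and is at most $\nu_r$. In the linear case of that setting, a bounded mean square error requires $\lambda_r+\lambda_{r+1}<0$, so the usual rank condition $\lambda_{r+1}<0$ is not sufficient.
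\end{abstract}

\section{Introduction}

The Kalman filter owes its reliability to a geometric fact. Under standard observability and noise assumptions, its Riccati recursion contracts the natural metric of the cone of positive definite matrices \cite{bougerol}. The initial covariance is forgotten, and errors much larger than the noise are extremely rare.

When the state dimension $n$ is large, the covariance is replaced with a matrix of rank $r\ll n$. In the SEEK filter \cite{pham}, in assimilation in the unstable subspace \cite{trevisan}, and in the filter of Bonnabel and Sepulchre \cite{BS} and its descendants \cite{tsuzuki,nobile}, the span of this matrix is transported by the linearized model, and the estimate is corrected only inside it. Bonnabel and Sepulchre asked how much contraction survives. They obtained contraction for a fixed span, and local contraction near a dominant subspace. They also observed that the topology of the set of subspaces stands in the way of a global result.

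Later work has settled on a rule for choosing the rank: it should cover all the nonnegative Lyapunov exponents, that is, $\lambda_{r+1}<0$. The rule is supported by the collapse of the Kalman covariance onto the unstable-neutral subspace \cite{bocquet}, by boundedness of the error for time-invariant systems \cite{tsuzuki}, and by local convergence theorems for nonlinear systems \cite{GTH,frank,tranninger}. For a restricted class of time-varying systems see also \cite{ohki}. These results do not say how often a filter obeying the rule fails, or what is gained by a larger rank. The closest work on that question is \cite{grudzien}. It identifies transient growth in the uncorrected stable modes as a source of large errors in linear models, studies it numerically, and recommends increasing the rank.

The present paper gives a quantitative answer, in terms of the number
\begin{equation}\label{nu}
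\nu_r=\min_{j:\ \lambda_j>0}\ \sum_{i=j}^{r+1}\Big(1-\frac{\lambda_i}{\lambda_j}\Big),\qquad \lambda_1>0>\lambda_{r+1}.
\end{equation}
This is the Kaplan--Yorke formula \cite{KY} for the first $r+1$ exponents with time reversed. There are two contributions.

The first concerns a deterministic nonlinear system, along any orbit that is Lyapunov regular and uniformly observable, with uniform bounds on the derivatives. Start the filter from a uniformly random subspace, with Gaussian errors of size $\eta$. The probability that the error is amplified by $\eta^{-a}$, $0<a<1$, within a time of order $\log(1/\eta)$ is $\eta^{a\nu_r+o(1)}$ (Theorem \ref{main}). Exponents may vanish or be repeated, and neither uniform hyperbolicity nor genericity is assumed. The exponent does not depend on the sensors or on the tuning of the filter. For the full-rank filter, the same probability is smaller than every power of $\eta$.

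The second shows that a good initialization need not help. For i.i.d.\ linear or toral dynamics with model noise, satisfying a two-sided mixing condition, we identify the exponent $\kappa_r$ of the mean time to failure, from any initial subspace, and prove $\kappa_r\le\nu_r$ (Theorem \ref{random}). In the linear case $\kappa_r$ is also the threshold for bounded moments, and the mean square error is bounded exactly when $\EE[\sigma_r\sigma_{r+1}]$, computed for the transition matrix, decays exponentially.

The main difficulty lies in the first result. The bad initial subspaces form a set that can be far thinner than the perturbation which the estimation error induces in the Jacobians, so a linear estimate cannot be transferred by continuity. We use the contraction of the Riccati recursion to show that this perturbation is Lipschitz in the past of the subspace, with a small constant. We then lift the subspace dynamics to $GL(n)$, where it expands uniformly along a fixed set of directions.

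Several tools are borrowed. Proposition \ref{geom} is an elementary estimate for the randomized range finder, where the loss of moments without oversampling is known \cite{HMT,gu}. Lemma \ref{volume} is a variant of the volume lemma of \cite{bowen}. Section 5 uses the moment Lyapunov exponents of \cite{kesten,baxendale}, and the exponent in Theorem \ref{main} is akin to the stability index of \cite{podvigina}. The heavy tails of sampled covariances in ensemble filters \cite{bishop} have a different cause, since no sampling takes place here after time zero. To our knowledge, formula \eqref{nu} has not previously been connected with filtering.

Section 2 defines the filter and proves contraction inside the subspace. Section 3 studies amplification across the subspace. Sections 4 and 5 treat deterministic and random dynamics respectively.

\subsection{Notation}
\begin{itemize}
\item $A'$ is the transpose of $A$, $\norm{A}$ its operator norm, and $\sigma_1\ge\dots\ge\sigma_n$ its singular values.
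\item For a sequence of matrices, $A_{k,j}=A_{k-1}\cdots A_j$ and $A_{j,j}=I$.
\item $\mathrm{Gr}(r,n)$ is the set of $r$-dimensional subspaces of $\RR^n$, $1\le r<n$. Its uniform law is the rotation-invariant one.
\item $\Pi_U$ is the orthogonal projector on $U$, $\Pi_U^\perp=I-\Pi_U$, and $d(U,V)=\norm{\Pi_U-\Pi_V}$. Recall that $d(SU,SV)\le\norm{S}\norm{S^{-1}}d(U,V)$.
\item $c$ is a positive constant that may change from line to line. It depends on a block length $T$ only when written $c_T$.
\end{itemize}

\section{Low-rank extended Kalman filtering}

\subsection{The filter}

Consider the system and initial estimate
$$
x_{k+1}=f_k(x_k)+\varepsilon w_k,\qquad y_k=C_kx_k+\eta v_k,\qquad \hat x_0=x_0+\eta\xi,
$$
where $\xi,v_k,w_k$ are independent standard Gaussian vectors, and the $f_k:\RR^n\to\RR^n$ are $C^2$ with invertible Jacobians. Fix $\mu>0$ and $U_0\in\mathrm{Gr}(r,n)$. Write $\Pi_k=\Pi_{U_k}$, let $P_0=\mu^2\Pi_0$, and set
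\begin{equation}\label{filter}
\begin{aligned}
K_k&=P_kC_k'(I+C_kP_kC_k')^{-1},& z_k&=\hat x_k+K_k(y_k-C_k\hat x_k),\\
\hat A_k&=Df_k(z_k),& \hat x_{k+1}&=f_k(z_k),\\
P_{k+1}&=\hat A_k(I-K_kC_k)P_k\hat A_k'+\mu^2\Pi_{k+1},& U_{k+1}&=\hat A_kU_k .
\end{aligned}
\end{equation}
The covariance of the filter is $\eta^2P_k$, and its span is $U_k$. This is the discrete-time form of the filter of \cite{BS}, linearized at the current estimate. The last equation is the counterpart of the Oja flow.

Let $e_k=\hat x_k-x_k$ and $F_k=\hat A_k(I-K_kC_k)$. Where $D^2f_k$ is bounded,
\begin{equation}\label{error}
\begin{aligned}
z_k-x_k&=(I-K_kC_k)e_k+\eta K_kv_k,\\
e_{k+1}&=\hat A_k(z_k-x_k)-\varepsilon w_k+O(|z_k-x_k|^2).
\end{aligned}
\end{equation}
Since $K_k$ has its range in $U_k$, we have $F_kU_k\subset U_{k+1}$ and
\begin{equation}\label{blind}
\Pi_k^\perp F_{k,j}=\Pi_k^\perp\hat A_{k,j}=\Pi_k^\perp\hat A_{k,j}\Pi_j^\perp .
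\end{equation}

\subsection{Contraction inside the subspace}

\begin{defn}
A finite or infinite sequence $(A_k,C_k)$ is admissible, with constants $M$ and $m_0$, if $\norm{A_k},\norm{A_k^{-1}},\norm{C_k}\le M$ and
$$
\sum_{l=j}^{j+m_0-1}A_{l,j}'C_l'C_lA_{l,j}\succeq M^{-1}I
$$
on every window of length $m_0$ contained in the sequence.
\end{defn}

This is uniform observability. A uniformly small perturbation of an admissible sequence is admissible with constants $2M$ and $m_0$.

\begin{lem}\label{inside}
Let $(\hat A_k,C_k)$ be admissible. There are $c$ and $\rho\in(0,1)$, depending only on $n,M,m_0,\mu$, such that the following hold.
\begin{enumerate}
\item[(i)] $\norm{P_k}+\norm{K_k}\le c$ and $\norm{F_{k,j}\Pi_j}\le c\rho^{k-j}$.
\item[(ii)] For all $e\in\RR^n$, \ $|F_{k,j}e|\le c\rho^{k-j}|e|+c\sum_{l=j}^{k-1}\rho^{k-l}|\Pi_l^\perp\hat A_{l,j}e|$.
\item[(iii)] For a second admissible sequence $(\tilde A_k,C_k)$ and initial subspace $\tilde U_0$,
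$$
\norm{K_k-\tilde K_k}\le c\max_{j\le k}d(U_j,\tilde U_j)+c\max_{j<k}\norm{\hat A_j-\tilde A_j}.
$$
\end{enumerate}
\end{lem}

\paragraph{Proof}
In orthonormal bases of the $U_k$, the matrix $P_k$ is the Kalman prediction covariance of an $r$-dimensional system with process noise $\mu^2I$. The observability Gramians of that system are compressions of the full ones, so they are at least $M^{-1}I$. Comparison with the least squares predictor built on the last $m_0$ measurements gives $\mu^2\Pi_k\preceq P_k\preceq c\Pi_k$, as in \cite[Ch.~7]{jazwinski}. Moreover
$$
P_{k+1}=F_kP_kF_k'+\hat A_kK_kK_k'\hat A_k'+\mu^2\Pi_{k+1}.
$$
Hence $F_kP_kF_k'\preceq\rho^2P_{k+1}$ with $\rho^2=1-\mu^2/c$, and (i) follows.

For (ii), split $F_l=F_l\Pi_l+F_l\Pi_l^\perp$. The products of the $F_l\Pi_l$ are the matrices $F_{k,l}\Pi_l$. Variation of constants, (i) and \eqref{blind} give the claim.

For (iii), let $\delta$ denote the difference between the two solutions, and let $P^a=(I-KC)P$. As $I-KC=(I+PC'C)^{-1}$, we have
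$$
\delta P^a=(I-KC)\,\delta P\,(I-\tilde KC)',\qquad \delta K=\delta P^aC'.
$$
Also $\delta P=\Pi\,\delta P\,\tilde\Pi+O(\norm{\delta\Pi})$. Therefore
$$
\delta P_{k+1}=(F_k\Pi_k)\,\delta P_k\,(\tilde F_k\tilde\Pi_k)'+O(\norm{\delta\Pi_k}+\norm{\delta\Pi_{k+1}}+\norm{\delta\hat A_k}).
$$
By (i) this recursion is exponentially stable, and $\delta P_0=\mu^2\delta\Pi_0$. \done

\section{The transverse gain on the Grassmann manifold}

For $\Phi\in GL(n)$ and $U\in\mathrm{Gr}(r,n)$, define the transverse gain
$$
N(\Phi,U)=\norm{\Pi_{\Phi U}^\perp\Phi}=\max_{v\perp U,\ v\ne0}\frac{|v|}{|(\Phi')^{-1}v|}.
$$
It is the norm of the map $\RR^n/U\to\RR^n/\Phi U$ induced by $\Phi$. Thus
\begin{equation}\label{submult}
N(\Phi,U)\le\norm{\Phi},\qquad N(\Phi_2\Phi_1,U)\le N(\Phi_2,\Phi_1U)\,N(\Phi_1,U).
\end{equation}
By Lemma \ref{inside}(ii), the transverse gain controls the whole closed loop:
\begin{equation}\label{loop}
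\norm{F_{k,j}}\le c\sum_{l=j}^k\rho^{k-l}N(\hat A_{l,j},U_j).
\end{equation}

\begin{prop}\label{geom}
Let $U$ be uniform, let $\Phi$ have singular values $\sigma_i$, and put $\mathcal V(s)=\prod_{i=1}^{r+1}\min(1,\sigma_i/s)$. For $0<s\le\sigma_1$,
$$
\PP(N(\Phi,U)\ge s)\le c\,\mathcal V(s),\qquad \PP(N(\Phi,U)\ge s/c)\ge \mathcal V(s)/c,
$$
where $c$ depends only on $n$. Consequently, for $p>0$ and with $c=c(n,p)$,
\begin{equation}\label{moments}
c^{-1}\varphi_p(\Phi)\le\EE N(\Phi,U)^p\le c\Big(1+\log\frac{\sigma_1}{\sigma_{r+1}}\Big)\varphi_p(\Phi),
\end{equation}
where $\varphi_p(\Phi)=\max_{j\le r+1}\sigma_j^p\prod_{i=j}^{r+1}(\sigma_i/\sigma_j)$. In particular $\varphi_2=\sigma_r\sigma_{r+1}$.
\end{prop}

\paragraph{Proof}
We may take $\Phi=\mathrm{diag}(\sigma_i)$. Let $\beta_i=\min(1,\sigma_i/s)$ and $\delta=\beta_{r+1}$. If $N\ge s$, then $U^\perp$ meets the set $\Sigma$ of unit vectors with $|v_i|\le\beta_i$ for all $i$.

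Choose a maximal $\delta$-separated subset of $\Sigma$. The $\delta/3$-neighbourhoods of the segments $[v,2v]$, for $v$ in this subset, are disjoint and have volume at least $\delta^{n-1}/c$. They lie in a box with sides $6\max(\beta_i,\delta)$, of volume $6^n\delta^{n-r-1}\mathcal V(s)$. The subset therefore has at most $c\delta^{-r}\mathcal V(s)$ points. If $N\ge s$, one of them satisfies $|\Pi_Uv|\le\delta$. For a fixed unit vector this has probability at most $c\delta^r$, which proves the upper bound.

For the lower bound, intersect $U^\perp$ with the span of the first $r+1$ coordinates. This gives a uniformly distributed line, which we may represent by a standard Gaussian vector $\zeta\in\RR^{r+1}$. The event $1\le|\zeta_1|\le2$, $|\zeta_i|\le\beta_i$ for $i\ge2$, has probability at least $\mathcal V(s)/c$. On it, $|\zeta|/|\Phi^{-1}\zeta|\ge s/\sqrt{r+4}$.

Finally, $s^p\mathcal V(s)$ is piecewise a power of $s$, so its maximum on $[\sigma_{r+1},\sigma_1]$ is $\varphi_p$. Markov's inequality gives the left side of \eqref{moments}, and integration of the tail gives the right side. \done

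Now let $\lambda_1\ge\dots\ge\lambda_n$ with $\lambda_1>0>\lambda_{r+1}$. The function $u\mapsto\sum_{i\le r+1}(1-u\lambda_i)_+$ is convex and piecewise affine, and tends to infinity. Its minimum on $[1/\lambda_1,\infty)$ is attained at some $1/\lambda_j$, so it equals the number $\nu_r$ of \eqref{nu}. Inspecting the slopes gives the Kaplan--Yorke form
$$
\nu_r=m+\frac{|\lambda_{r+1}+\lambda_r+\dots+\lambda_{r+2-m}|}{\lambda_{r+1-m}},
$$
where $m$ is the largest integer not exceeding $r$ for which the sum is negative. For an integer $T\ge1$, define
$$
\cK_T=\{h\in GL(n):\ 1/8\le\sigma_i(h)e^{-T\lambda_i}\le8\ \text{ for all }i\}.
$$
Proposition \ref{geom} with $s=e^{T/u}$ shows that $\PP(N(h,U)\ge s)\le cs^{-\nu_r}$ for $h\in\cK_T$ and $s>1$. Since $N\le8e^{T\lambda_1}$, it follows that
\begin{equation}\label{critical}
\EE\max(1,N(h,U))^{\nu_r}\le cT,\qquad h\in\cK_T .
\end{equation}

\begin{rem}
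Suppose $\lambda_i$ is proportional to $n_0-i$, so that $n_0$ exponents are nonnegative. If $r=n_0+q$ with $0\le q\le n_0-2$, then $\nu_r=2q+3$. Each additional direction increases the exponent by two.
\end{rem}

\section{Loss of track along a deterministic orbit}

In this section the model is perfect, $\varepsilon=0$. Fix an orbit $(x_k)$ and let $A_k=Df_k(x_k)$. The orbit is \emph{Lyapunov regular} if there is a symmetric matrix $\Lambda$ such that
\begin{equation}\label{regular}
A_{k,0}=S_ke^{k\Lambda},\qquad \log\norm{S_k}=o(k),\qquad \log\norm{S_k^{-1}}=o(k).
\end{equation}
Equivalently, $A_{k,0}'A_{k,0}$ stays within $o(k)$ of the geodesic $e^{2k\Lambda}$ for the natural metric of the cone. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\Lambda$ are the Lyapunov exponents. Oseledets' theorem, in the form of \cite{kaimanovich,karlsson}, says that if a diffeomorphism preserves a compactly supported ergodic probability measure, then almost every orbit satisfies \eqref{regular}, with the same exponents.

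\begin{thm}\label{main}
Assume that $(A_k,C_k)$ is admissible, that $D^2f_k$ is bounded uniformly in $k$ on a ball of fixed radius around $x_k$, and that the orbit is Lyapunov regular with $\lambda_1>0>\lambda_{r+1}$. Let $U_0$ be uniform and independent of the noises. Let $\lambda_+$ be the smallest positive exponent, $L\ge1/\lambda_+$, and $t_\eta=\lfloor L\log(1/\eta)\rfloor$. Then, for every $a\in(0,1)$, the filter \eqref{filter} satisfies
$$
\PP\Big(\max_{k\le t_\eta}|\hat x_k-x_k|>\eta^{1-a}\Big)=\eta^{\,a\nu_r+o(1)}\qquad\text{as }\eta\to0 .
$$
\end{thm}

The proof occupies the rest of the section.

\subsection{Dependence of the nonlinear filter on its subspace}

Rotate the coordinates so that $\Lambda=\mathrm{diag}(\lambda_i)$, and put
$$
V_k=S_k^{-1}U_k,\qquad B_k=S_{k+1}^{-1}\hat A_kS_k .
$$
Then $V_0=U_0$ and $V_{k+1}=B_kV_k$, while $S_{k+1}^{-1}A_kS_k=e^\Lambda$. In these coordinates the subspace follows a perturbation of the Oja flow of the constant symmetric matrix $\Lambda$.

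The probability that $|\xi|$ or some $|v_k|$, $k\le t_\eta$, exceeds $\log(1/\eta)$ is smaller than every power of $\eta$. We fix values of the noises for which this does not happen. The solution of \eqref{filter}, called a \emph{run}, is then a continuous function of $U_0$.

Write $X\lesssim Y$ if $X\le\eta^{-o(1)}Y$, with a factor that is uniform in the noises, the run, the times up to $t_\eta$, and the sequence $g$ below. Write $O^*(Y)$ for a term of norm $\lesssim Y$. For instance $\norm{S_k^{\pm1}}\lesssim1$ and $t_\eta\lesssim1$. Throughout, $\eta$ is taken small after all the other parameters are fixed.

Fix $b\in(0,1)$ and $H\ge1$, and set $\gamma=\eta^{(1-b)/2}$. Any quantity $\lesssim\eta^{1-b}$ is eventually at most $\gamma$, and $\gamma t_\eta\to0$. Given $t\le t_\eta$ and $1=g_0\le\dots\le g_t\le\eta^{-b}$, call a run \emph{$g$-tame up to $t$} if
$$
N(B_{l,j},V_j)\le Hg_l/g_j\qquad\text{for }0\le j\le l\le t .
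$$

\begin{lem}\label{tame}
A run that is $g$-tame up to $t$ satisfies, for $k\le t$,
\begin{equation}\label{size}
|e_k|+|z_k-x_k|+\norm{B_k-e^\Lambda}\lesssim\eta g_k .
\end{equation}
Two runs that are $g$-tame up to $t$, for the same $g$, satisfy, for $k\le t$,
\begin{equation}\label{lip}
\norm{B_k-\tilde B_k}\lesssim\eta^{1-b}\max_{j\le k}d(V_j,\tilde V_j).
\end{equation}
\end{lem}

\paragraph{Proof}
We argue by induction on $k$, assuming $|e_j|+|z_j-x_j|\le\gamma$ for $j<k$. Then $(\hat A_j,C_j)_{j<k}$ is admissible. By \eqref{submult} and \eqref{loop},
\begin{equation}\label{prop}
\norm{F_{l,j}}\lesssim g_l/g_j\qquad(j\le l\le k).
\end{equation}
By \eqref{error}, $e_{j+1}=F_je_j+O^*(\eta+\gamma|e_j|)$. Summation gives
$$
|e_k|/g_k\le\ell\Big(\eta+\gamma\max_{j<k}|e_j|/g_j\Big),
$$
with $\ell=\eta^{-o(1)}$ independent of $k$. Since $\ell\gamma\le1/2$, the bound $|e_k|\le2\ell\eta g_k$ propagates from one step to the next. It implies \eqref{size}, because $K_k$ is bounded and $\norm{\hat A_k-A_k}\le c|z_k-x_k|$. As $\eta g_k\le\eta^{1-b}$, the induction closes.

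For two runs, fix $k$ and put
$$
\bar d=\max_{j\le k}d(V_j,\tilde V_j),\qquad u=\max_{j\le k}|\delta z_j|/g_j,\qquad \omega=\eta\bar d+\eta^{1-b}u .
$$
Lemma \ref{inside}(iii) gives $\norm{\delta K_j}\lesssim\bar d+\eta^{-b}u$ for $j\le k$. Hence, by \eqref{size},
$$
\delta z_j=(I-K_jC_j)\delta e_j+\delta K_j(\eta v_j-C_j\tilde e_j)=(I-K_jC_j)\delta e_j+O^*(g_j\omega).
$$
Next, $\delta e_{j+1}=\hat A_j\delta z_j+O(|\delta z_j|^2)$, and $|\delta z_j|^2\lesssim\eta^{1-b}g_ju\le g_j\omega$. Thus $\delta e_{j+1}=F_j\delta e_j+O^*(g_j\omega)$, with $\delta e_0=0$.

By \eqref{prop}, $|\delta e_j|\lesssim g_j\omega$, so $u\lesssim\eta\bar d+\eta^{1-b}u$. Absorbing the last term gives $u\lesssim\eta\bar d$. Finally, $\norm{\delta B_k}\lesssim|\delta z_k|\lesssim\eta^{1-b}\bar d$. \done

\begin{rem}
For $r=n$ the transverse gain vanishes, and \eqref{size} holds with $g_k=1$. The probability in Theorem \ref{main} is then smaller than every power of $\eta$.
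\end{rem}

The next lemma turns \eqref{lip} into volume estimates. Let $\cL$ be a symmetric positive definite operator on a Euclidean space. Let $E^u\ne\{0\}$ be the sum of its eigenspaces with eigenvalue greater than $1$, and $E^c$ the orthogonal complement. We use the norm $|\theta|=\max(|\theta^u|,|\theta^c|)$, and write $\mathrm{vol}$ for outer Lebesgue measure on $E^u$.

\begin{lem}\label{volume}
Consider a family of sequences $(\theta_k)_{0\le k\le t}$ having the same $\theta_0^c$. Suppose that the difference $\Delta$ of any two of them satisfies
\begin{equation}\label{cone}
|\Delta_{k+1}-\cL\Delta_k|\le\gamma\max_{j\le k}|\Delta_j|\qquad(k<t).
\end{equation}
Let $\Theta_k$ be the set of values of $\theta_k^u$. If $\gamma t$ is smaller than a constant depending only on $\cL$, then $\theta_{k+1}^u=\cL\theta_k^u+\psi_k(\theta_k^u)$ with $\psi_k$ a $\gamma$-Lipschitz function on $\Theta_k$, and
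$$
\tfrac12\,\mathrm{vol}\,\Theta_t\le\det(\cL|_{E^u})^t\,\mathrm{vol}\,\Theta_0\le2\,\mathrm{vol}\,\Theta_t .
$$
\end{lem}

\paragraph{Proof}
We may assume that the eigenvalues on $E^u$ are at least $1+2\gamma$. We claim that $\max_{j\le k}|\Delta_j|=|\Delta_k^u|$. This is true for $k=0$. If it is true for $k$, then \eqref{cone} gives
$$
|\Delta_{k+1}^u|\ge(1+\gamma)|\Delta_k^u|\ge|\Delta_{k+1}^c|,
$$
so it is true for $k+1$. Consequently $|\Delta_{k+1}^u-\cL\Delta_k^u|\le\gamma|\Delta_k^u|$, which defines $\psi_k$ and bounds its Lipschitz constant.

The set $\Theta_{k+1}$ is therefore the image of $\cL\Theta_k$ under a map that multiplies distances by factors in $[1-\gamma,1+\gamma]$. Such a map multiplies outer measure by a factor between $(1-\gamma)^{\dim E^u}$ and $(1+\gamma)^{\dim E^u}$. \done

\subsection{The lower bound}

The idea is to keep the subspace near a saddle point of the Oja flow that omits one unstable direction. Let $j$ attain the minimum in \eqref{nu}. Fix $b\in(a,1)$, and put
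$$
t=\lfloor b\log(1/\eta)/\lambda_j\rfloor\le t_\eta,\qquad g_k=e^{\lambda_jk},\qquad H=4 .
$$
Split the coordinates into $\mathcal I=\{1,\dots,r+1\}\setminus\{j\}$ and $\mathcal J=\{j,r+2,\dots,n\}$. We use the chart in which a subspace is the graph of a matrix $\theta:\RR^{\mathcal I}\to\RR^{\mathcal J}$, with the Frobenius inner product.

In this chart $e^\Lambda$ acts by $(\cL\theta)_{li}=e^{\lambda_l-\lambda_i}\theta_{li}$. The expanding entries are those with $l=j$ and $\lambda_i<\lambda_j$. Hence
\begin{equation}\label{det}
\log\det(\cL|_{E^u})=\sum_{i=j}^{r+1}(\lambda_j-\lambda_i)=\nu_r\lambda_j .
\end{equation}
A matrix $B$ near $e^\Lambda$, written in blocks, maps a point $\theta$ of the unit ball to
$$
(B^{21}+B^{22}\theta)(B^{11}+B^{12}\theta)^{-1}=\cL\theta+\phi(B,\theta),
$$
where $\phi$ is smooth and $\phi(e^\Lambda,\cdot)=0$. Let $\theta_k$ represent $V_k$. Call a run \emph{confined up to $k$} if $|\theta_l|\le1$ for all $l\le k$.

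\medskip\noindent\emph{Confined runs are tame.}
The matrix $Q_l=[-\theta_l\ \ I]$ has kernel $V_l$. For $|\theta_l|\le1$ it satisfies $\mathrm{dist}(e,V_l)\le|Q_le|\le2|e|$. Moreover
$$
Q_{l+1}B_l=\Gamma_lQ_l,\qquad \Gamma_l=B_l^{22}-\theta_{l+1}B_l^{12}=e^{\Lambda_{\mathcal J}}+O(\norm{B_l-e^\Lambda}),
$$
and $\norm{e^{\Lambda_{\mathcal J}}}=e^{\lambda_j}$. Suppose a run is confined up to $k\le t$ and $g$-tame up to $k-1$. By \eqref{size}, $\norm{B_l-e^\Lambda}\le\gamma$ for $l<k$. So
$$
N(B_{k,l},V_l)\le2(e^{\lambda_j}+c\gamma)^{k-l}\le4g_k/g_l .
$$
By induction, a run confined up to $k\le t$ is $g$-tame up to $k$.

\medskip\noindent\emph{Many runs are confined.}
For runs confined up to $k<t$, Lemma \ref{tame} gives $|\phi(B_k,\theta_k)|\le\gamma$. For two such runs,
$$
|\phi(B_k,\theta_k)-\phi(\tilde B_k,\tilde\theta_k)|\le c\norm{B_k-\tilde B_k}+c\norm{B_k-e^\Lambda}\,|\Delta_k|\le\gamma\max_{l\le k}|\Delta_l| .
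$$
Thus \eqref{cone} holds through step $k$.

Fix $\theta_0^c$ with $|\theta_0^c|\le1/2$. We claim that for each $k\le t$, the values of $\theta_k^u$ on the runs confined up to $k$ fill the unit ball of $E^u$. This is clear for $k=0$. If it holds for $k<t$, Lemma \ref{volume} provides a $\gamma$-Lipschitz function $\psi_k$ on that ball, with $|\psi_k|\le\gamma$. For any $y$ in the ball, $\theta\mapsto\cL^{-1}(y-\psi_k(\theta))$ is a contraction of the ball into itself. Its fixed point gives a run with $\theta_{k+1}^u=y$. That run also has $|\theta_{k+1}^c|\le1/2+(k+1)\gamma\le1$, which proves the claim.

Apply Lemma \ref{volume} to the runs confined up to $t$. By \eqref{det}, their values of $\theta_0^u$ have volume at least $e^{-\nu_r\lambda_jt}/c\ge\eta^{b\nu_r}/c$. Now integrate over $\theta_0^c$. The uniform law has a density bounded below on the unit ball of the chart, so
\begin{equation}\label{confined}
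\PP(\text{the run is confined up to }t)\ge\eta^{b\nu_r}/c ,
\end{equation}
uniformly in the fixed noises.

\medskip\noindent\emph{Confined runs fail.}
Let $q_k=Q_kS_k^{-1}e_k$. Since $z_k-x_k\in e_k+U_k$, equations \eqref{error} and \eqref{size} give
$$
q_{k+1}=\Gamma_kq_k+O^*(\eta^2g_k^2)=e^{\Lambda_{\mathcal J}}q_k+O^*(\eta^2g_k^2).
$$
The component of index $j$ therefore satisfies
$$
q_{t,j}/g_t=q_{0,j}+O^*(\eta^2g_t)=q_{0,j}+o(\eta).
$$
If $\xi_j\ge3$ and $|\xi_{\mathcal I}|\le1$, then $q_{0,j}\ge(3-\sqrt2)\eta$. In that case $\eta^{1-b}\lesssim|e_t|$, and hence $|e_t|>\eta^{1-a}$. This condition on $\xi$ has a fixed positive probability. By \eqref{confined}, the probability in the theorem is at least $\eta^{b\nu_r}/c$. Letting $b\downarrow a$ proves the lower bound.

\subsection{The upper bound}

A run may visit many saddles in succession, and the nonlinear terms may transfer error from one direction to another. To avoid listing these scenarios, we compare the run with a product of independent rotation-invariant matrices.

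Fix $\alpha\in(0,a)$ and an integer $T$ with $T(a-\alpha)>L\log16$. Take $b=a$, $\beta=2e^{\lambda_1}$ and $H=\beta^{2T}$. Define
$$
n_i=\max\big(1,N(B_{(i+1)T,iT},V_{iT})\big),\qquad Z_m=n_0\cdots n_{m-1},
$$
and let $m^*\le\infty$ be the first index with $Z_{m^*}\ge\eta^{-\alpha}$.

\medskip\noindent\emph{Reduction to block gains.}
If $\norm{B_i}\le\beta$ for $i<l$, then \eqref{submult} gives, for $j\le l$,
\begin{equation}\label{blocks}
N(B_{l,j},V_j)\le H\,Z_{\lfloor l/T\rfloor}/Z_{\lfloor j/T\rfloor}.
\end{equation}
If in addition $l\le m^*T$, then $Z_{\lfloor l/T\rfloor}\le\beta^T\eta^{-\alpha}\le\eta^{-a}$. Conversely, \eqref{size} shows that tameness up to $l$ implies $\norm{B_l}\le\beta$. By induction, every run is tame up to $\min(m^*T,t_\eta)$, with $g_k=Z_{\lfloor k/T\rfloor}$.

If $m^*T>t_\eta$, it follows that $|e_k|\lesssim\eta^{1-\alpha}$ for all $k\le t_\eta$, and the run does not fail. It remains to bound the probability of $\cE_m=\{m^*=m\}$ for $m\le t_\eta/T$. On this event
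\begin{equation}\label{Em}
\eta^{-\alpha}\le Z_m\le\beta^T\eta^{-\alpha},\qquad \norm{B_k-e^\Lambda}\le\gamma\quad(k\le mT).
\end{equation}

\medskip\noindent\emph{Lifting to the group.}
Let $\cO=\{Y:\norm{Y}\le2,\ \norm{Y^{-1}}\le2\}$. Let $dh$ be the bi-invariant Haar measure of $GL(n)$, normalized so that $\cO$ has measure $1$. Realize $U_0$ as $G_0U_*$, with $U_*$ fixed and $G_0$ Haar-uniform on $\cO$. This is legitimate because $\cO$ is invariant under rotations. Put $G_k=B_{k,0}G_0$, so that $V_k=G_kU_*$.

Take further independent uniform elements $Y_0,\dots,Y_m$ of $\cO$, and set $W_i=Y_iG_{iT}$. The law of $W=(W_0,\dots,W_m)$, restricted to $\cE_m$, has density
$$
\pi(W)=\PP\big(\cE_m,\ W_iG_{iT}^{-1}\in\cO\text{ for }0\le i\le m\big)
$$
with respect to the product Haar measure. Define the following functions of $W$:
$$
h_i=W_{i+1}W_i^{-1},\qquad \bar n_i=\max(1,N(h_i,W_iU_*)).
$$
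For a run in the event defining $\pi(W)$ we have $h_i=Y_{i+1}B_{(i+1)T,iT}Y_i^{-1}$, with $Y_i=W_iG_{iT}^{-1}\in\cO$. By \eqref{submult} and \eqref{Em},
\begin{equation}\label{support}
W_0\in\cO\cdot\cO,\qquad h_i\in\cK_T,\qquad n_i\le4\bar n_i\le16n_i .
\end{equation}

\medskip\noindent\emph{A uniform bound on the density.}
Let $\chi=\sum_{l<i}(\lambda_l-\lambda_i)$. We claim that
\begin{equation}\label{density}
\pi(W)\le ce^{-\chi mT}.
\end{equation}
Fix $W$ and consider the runs in the event defining $\pi(W)$. By \eqref{blocks} and \eqref{support}, all of them are tame up to $mT$ for the \emph{same} sequence $g_k=\prod_{i<\lfloor k/T\rfloor}4\bar n_i$. Indeed $g_{mT}\le16^m\beta^T\eta^{-\alpha}\le\eta^{-a}$, by the choice of $T$. So \eqref{lip} applies to any two of them.

Choose one of these runs as a reference, mark it with a bar, and put $X_k=G_k\bar G_k^{-1}$ for each of the runs. Then $X_{k+1}=B_kX_k\bar B_k^{-1}$. At block times $X_{iT}=Y_i^{-1}\bar Y_i$, so $\norm{X_{iT}^{\pm1}}\le4$. At intermediate times $\norm{X_k^{\pm1}}\le c_T$.

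For two runs, let $\Delta_k=X_k-\tilde X_k$. Since $V_k=X_k\bar V_k$, we have $d(V_k,\tilde V_k)\le c_T\norm{\Delta_k}$. Also
$$
\Delta_{k+1}=B_k\Delta_k\bar B_k^{-1}+(B_k-\tilde B_k)\tilde X_k\bar B_k^{-1}.
$$
Lemma \ref{tame} now gives \eqref{cone} on the space of $n\times n$ matrices, with $\cL X=e^\Lambda Xe^{-\Lambda}$. For this operator $\det(\cL|_{E^u})=e^\chi$.

Since $\norm{X_{mT}}\le4$, Lemma \ref{volume} shows that each slice $X_0^c=\text{const}$ of the set of initial values has volume at most $ce^{-\chi mT}$. The set of initial values lies in $\{\norm{X^{\pm1}}\le4\}$, where Haar measure has a bounded Lebesgue density. Fubini's theorem and right invariance give \eqref{density}.

\medskip\noindent\emph{Integration.}
In singular value coordinates, the radial part of Haar measure is proportional to
$$
\prod_{l<i}\Big(\frac{\sigma_l}{\sigma_i}-\frac{\sigma_i}{\sigma_l}\Big)\prod_l\frac{d\sigma_l}{\sigma_l}.
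$$
Hence $\cK_T$ has measure at most $ce^{\chi T}$. This set is invariant under right multiplication by rotations, and $N(hO,U)=N(h,OU)$ for $O$ orthogonal. By \eqref{critical}, for every $U$,
$$
\int_{\cK_T}\max(1,N(h,U))^{\nu_r}\,dh\le cTe^{\chi T}.
$$
Use \eqref{support} and \eqref{density}, and integrate successively over $W_m,\dots,W_0$. This gives
$$
\eta^{-\alpha\nu_r}\PP(\cE_m)\le\EE[Z_m^{\nu_r};\cE_m]\le\int\pi(W)\prod_{i<m}(4\bar n_i)^{\nu_r}\,dW\le c\,(cT)^m ,
$$
since the factors $e^{\pm\chi mT}$ cancel. Summing over $m\le t_\eta/T$, the conditional probability of failure is at most
$$
\eta^{\,\alpha\nu_r-L\log(cT)/T-o(1)},
$$
uniformly in the fixed noises. The constant $c$ does not depend on $T$. Letting $T\to\infty$ and then $\alpha\uparrow a$ completes the proof of Theorem \ref{main}. \done

\section{Long-time behaviour with random coefficients}

We now take $\varepsilon=\eta$, deterministic $C_k$, and i.i.d.\ maps $f_k$ that are independent of the noises and known to the filter. Either the $f_k$ are linear, and $\mathbb X$ denotes a single point, or they are lifts of diffeomorphisms of $\mathbb X=\RR^n/\mathbb Z^n$.

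Let $\Phi_k$ be the Jacobian of $f_{k-1}\circ\dots\circ f_0$ at $x\in\mathbb X$. Consider the triples $\omega=(x,U,\pm e)$, where $e$ is a unit vector orthogonal to $U$. They form the product of $\mathbb X$ with a flag manifold. The noise-free dynamics defines a Markov chain on this space: after $k$ steps, $U$ becomes $\Phi_kU$ and $e$ becomes the normalization of $\Pi^\perp_{\Phi_kU}\Phi_ke$. Put $J_k(\omega)=|\Pi^\perp_{\Phi_kU}\Phi_ke|$. We assume the following, with deterministic constants.

\begin{itemize}
\item[(A)] Almost surely, $\norm{D^2f_k}\le M$ everywhere, and $(Df_k(z_k),C_k)$ is admissible for every choice of the points $z_k$.
\item[(B)] For some $m_1$, the $m_1$-step transition kernel of the chain has a density between $1/M$ and $M$ with respect to the uniform law.
\end{itemize}

For linear maps, (B) holds if the matrix has a bounded density with compact support in $GL(n)$, bounded below near a multiple of the identity. Indeed, the one-step density is then bounded, and bounded below on a ball of fixed radius, and the flag manifold is connected. If a random diffeomorphism of the torus is composed on both sides with independent uniform translations, it suffices that its Jacobian at a uniform point have such a law.

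By (B), the motion on $\mathbb X$ has a unique stationary law, equivalent to the uniform one. The Lyapunov exponents are therefore well defined. We assume $\lambda_1>0>\lambda_{r+1}$.

\subsection{The moment exponent}

\begin{lem}\label{pressure}
For $p>0$ and $x$ uniform, the limit $\Psi(p)=\lim_k\frac1k\log\EE\varphi_p(\Phi_k)$ exists. For all $k$ and $\omega$,
\begin{equation}\label{two}
c^{-1}e^{k\Psi(p)}\le\EE J_k(\omega)^p\le ce^{k\Psi(p)},
\end{equation}
where $c$ depends on $p$. There is $\kappa_r\in(0,\nu_r]$ such that $\Psi<0$ on $(0,\kappa_r)$, $\Psi(\kappa_r)=0$, and $\Psi>0$ on $(\kappa_r,\infty)$.
\end{lem}

\paragraph{Proof}
The function $J_k$ is multiplicative along the chain, with one-step factors in $[1/M,M]$. So $\inf_\omega\EE J_k^p$ is supermultiplicative in $k$, and $\sup_\omega\EE J_k^p$ is submultiplicative. Condition on the state at time $m_1$ and use (B). This shows that both are within a constant factor of the average $\bar J_k(p)$ of $\EE J_k^p$ over uniform $\omega$. The factor is bounded for $p\le1$.

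Fekete's lemma gives \eqref{two}, with $\Psi(p)$ the growth rate of $\bar J_k(p)$. The average of $J_k^p$ over $e$ is comparable to $N(\Phi_k,U)^p$. Thus \eqref{moments} identifies this rate with the one in the statement, the logarithmic factor being $O(k)$. By H\"older's inequality $\Psi$ is convex, and it extends by $\Psi(0)=0$.

Take $j$ optimal in \eqref{nu} and keep only that term of $\varphi_p$. Jensen's inequality and the convergence $\frac1k\EE\log\sigma_i(\Phi_k)\to\lambda_i$ give
$$
\Psi(p)\ge p\lambda_j-\sum_{i=j}^{r+1}(\lambda_j-\lambda_i)=\lambda_j(p-\nu_r).
$$
It remains to find $p$ with $\Psi(p)<0$. For uniform $\omega$, Proposition \ref{geom} gives
$$
\PP(J_k>e^{k\lambda_{r+1}/2})\le\EE\min\big(1,c\,\sigma_{r+1}(\Phi_k)e^{-k\lambda_{r+1}/2}\big)\longrightarrow0 .
$$
For fixed $R$ and $p=R/k$, we obtain $e^{k\Psi(p)}\le c\bar J_k(p)\le ce^{R\lambda_{r+1}/2}+o(1)$. This is less than $1$ if $R$, and then $k$, are large. \done

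\subsection{Moments and mean time to failure}

\begin{thm}\label{random}
Assume (A), (B) and $\lambda_1>0>\lambda_{r+1}$. Let $x_0$ and $U_0$ be arbitrary and fixed.
\begin{enumerate}
\item[(i)] In the linear case, $\EE|e_k|^p$ is bounded for $0<p<\kappa_r$ and grows exponentially for $p>\kappa_r$. The mean square error is bounded if and only if
$$
\lim_{k\to\infty}\frac1k\log\EE\big[\sigma_r(\Phi_k)\sigma_{r+1}(\Phi_k)\big]<0 ,
$$
which requires $\lambda_r+\lambda_{r+1}<0$. The divergence statements remain true if the correction $z_k-\hat x_k$ is replaced with any element of $U_k$.
\item[(ii)] In both cases, let $\tau_\delta=\min\{k:|e_k|>\delta\}$. For every $\epsilon>0$, every sufficiently small $\delta$, and all $\eta<\eta_0(\epsilon,\delta)$,
$$
\eta^{-\kappa_r+\epsilon}\le\EE\tau_\delta\le\eta^{-\kappa_r-\epsilon}.
$$
\end{enumerate}
\end{thm}

\paragraph{Proof}
Write $e_k^\perp=\Pi_k^\perp e_k$.

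(i) Let $A_k$ be the matrix of $f_k$. The subspace $U_j$ is independent of $A_j,A_{j+1},\dots$. The gain $N$ lies between the largest and the sum of the values of $J$ on an orthonormal basis of $U_j^\perp$. So \eqref{two} shows that $\EE N(A_{l,j},U_j)^p$ is comparable to $e^{(l-j)\Psi(p)}$.

If $p<\kappa_r$, then \eqref{loop} shows that $\EE\norm{F_{k,j}}^p$ decays geometrically in $k-j$. Boundedness follows from $e_{k+1}=F_ke_k+\eta(A_kK_kv_k-w_k)$.

On the other hand, for any corrections in $U_k$,
$$
e_k^\perp=\eta\,\Pi_k^\perp\Big(A_{k,0}\xi-\sum_{j=1}^kA_{k,j}w_{j-1}\Big).
$$
Given the matrices, this is a centred Gaussian vector with total variance at least $\eta^2\sum_{j\le k}N(A_{k,j},U_j)^2$. Hence
$$
\EE|e_k|^p\ge c^{-1}\eta^pe^{k\Psi(p)},\qquad \EE|e_k|^2\ge c^{-1}\eta^2\sum_{j\le k}e^{j\Psi(2)} .
$$
The mean square error is thus bounded exactly when $\Psi(2)<0$. Finally $\varphi_2=\sigma_r\sigma_{r+1}$, and $\Psi(2)\ge\lambda_r+\lambda_{r+1}$ by Jensen's inequality.

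(ii) Choose $0<p_-<\kappa_r<p_+$, both within $\epsilon/2$ of $\kappa_r$. We work in blocks of length $T$. To describe one block, condition on the past and renumber its initial time as $0$.

Let $\mathcal N=\sum_{k<T}(|v_k|+|w_k|)$. The maps are globally Lipschitz and the gains are bounded. So, throughout the block, $\hat x_k$, $z_k$ and $x_k$ stay within $c_T(|e_0|+\eta\mathcal N)$ of the noise-free orbit of $x_0$. In particular $\hat A_{T,0}$ differs from $\Phi_T$ by a quantity of the same order. From \eqref{error}, \eqref{blind} and Lemma \ref{inside}(ii) we get
$$
\big|\,|e_T^\perp|-J_T|e_0^\perp|\,\big|\le\mathcal R,\qquad |e_T|\le c\rho^T|e_0|+c_T|e_0^\perp|+\mathcal R .
$$
Here $\mathcal R=c_T(|e_0|^2+\eta(1+\mathcal N)^2)$, and $J_T$ is evaluated at $(x_0,U_0,e_0^\perp/|e_0^\perp|)$, with any unit normal if $e_0^\perp=0$.

By \eqref{two}, we can fix $T$ so large that the following hold whenever $|e_0|\le\delta\le1$, for some $c_1\ge1$ independent of $\delta$ and $\eta$:
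\begin{align*}
\EE|e_T|^p&\le\tfrac14|e_0|^p+c_1(|e_0^\perp|^p+\delta^p|e_0|^p+\eta^p)&&(p=p_\pm),\\
\EE|e_T^\perp|^p&\le\tfrac14|e_0^\perp|^p+c_1(\delta^p|e_0|^p+\eta^p)&&(p=p_-),\\
\EE|e_T^\perp|^p&\ge3|e_0^\perp|^p-c_1(\delta^p|e_0|^p+\eta^p)&&(p=p_+).
\end{align*}
Let $\vartheta=1/(4c_1)$, and fix any $\delta$ with $8c_1\delta^{p_-}\le\vartheta$. From now on constants may depend on $T$ and $\delta$. At the block times $iT$, define
$$
X_i=|e_{iT}^\perp|^{p_-}+\vartheta|e_{iT}|^{p_-},\qquad Y_i=|e_{iT}^\perp|^{p_+}-\vartheta|e_{iT}|^{p_+}-2c_1\eta^{p_+}.
$$
Let $i^*$ be the first index with $|e_{iT}|>\delta$, so that $\tau_\delta\le Ti^*$. For $i<i^*$, the three inequalities give
\begin{equation}\label{drift}
\EE[X_{i+1}\mid\text{past}]\le\tfrac12X_i+2c_1\eta^{p_-},\qquad \EE[Y_{i+1}\mid\text{past}]\ge2Y_i .
\end{equation}

The first inequality implies
\begin{equation}\label{return}
\EE[X_i;\,i^*\ge i]\le2^{-i}\EE X_0+4c_1\eta^{p_-}.
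\end{equation}
For the initial error $\eta\xi$, the right side is at most $c\eta^{p_-}$. Within a block the error is at most $c(|e_{iT}|+\eta\mathcal N)$. By Markov's inequality, the first exit falls in any given block with probability at most $c\eta^{p_-}$. Hence $\EE\tau_\delta\ge\eta^{-p_-}/c$.

For the converse, start from any state of the filter with $|e_0|\le\delta$. Choose $i_\eta=O(\log(1/\eta))$ such that $2^{-i_\eta}\le\eta^{p_++1}$. We proceed in three stages.

First, by \eqref{return}, with probability at least $1/2$ either $i^*\le i_\eta$ or $|e_{i_\eta T}|\le c\eta$.

Second, in the latter case consider the next block. With probability at least $1/2$, the vector $e_T+\eta w_{T-1}$ has norm at most $c\eta$. The noise $w_{T-1}$ is independent of this vector and of $U_T$. So, for a large constant $R$, there is a probability bounded below that $e_T/\eta$ lies within distance $1$ of a vector of length $R$ orthogonal to $U_T$. As $\vartheta\le1/4$, this makes $Y\ge\eta^{p_+}$.

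Third, restart the count from such a state. By \eqref{drift}, the process $2^{-i}\max(Y_i,0)$ stopped at $i^*$ is a submartingale. The error at the exit block is at most $c(1+\eta\mathcal N)$. Therefore
\begin{align*}
\eta^{p_+}&\le2^{-i_\eta}+\EE\big[|e_{i^*T}|^{p_+};\,i^*\le i_\eta\big]\\
&\le\eta^{p_++1}+c\,\PP(i^*\le i_\eta)+c\,i_\eta\,\EE\big[(\eta\mathcal N)^{p_+};\,\eta\mathcal N>1\big].
\end{align*}
The last term is smaller than every power of $\eta$, so $\PP(i^*\le i_\eta)\ge\eta^{p_+}/c$.

Thus, from every state, the filter exits within $2i_\eta+1$ blocks with probability at least $\eta^{p_+}/c$. It follows that $\EE\tau_\delta\le c\eta^{-p_+}\log(1/\eta)$. \done

\begin{rem}
For linear systems with $n=2$ and $r=1$, the mean square criterion reads $\EE|\det A_0|<1$. Take any law satisfying (B) with distinct exponents, take $C_k=I$, and multiply the matrices by a scalar so that $\lambda_1>-\lambda_2>0$. The filter then obeys the usual rank rule, yet its mean square error grows exponentially from every initial subspace.
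\end{rem}

\begin{rem}
For linear models, the last assertion of Theorem \ref{random}(i) covers square-root ensemble filters with $r+1$ members and any multiplicative inflation, provided that the members are advanced without added noise and no localization is used. Their corrections stay in a transported subspace of dimension $r$.
\end{rem}

\section{Conclusion}

The low-rank filter retains the contraction of the Kalman filter inside its subspace. The saddle points of the subspace flow, which prevent global contraction, produce failures whose probability is only a power of the noise level. For a random initial subspace along a regular, uniformly observable orbit, that power is given by the Kaplan--Yorke formula \eqref{nu}. For the random dynamics of Section 5, the same formula bounds the exponent of the lifetime of the filter. Some limits of these results suggest further questions.
\begin{itemize}
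\item Theorem \ref{main} concerns a logarithmic horizon and errors below $\eta^{1-a}$, and its $o(1)$ term depends on the orbit. The long-run failure rate for a deterministic chaotic system should also involve large deviations of the finite-time exponents. It remains open.
\item Assumption (B) excludes systems whose subspace can be trapped away from the saddles, such as small bounded perturbations of a constant matrix with distinct eigenvalue moduli. A classification covering these systems would complete Theorem \ref{random}.
\item For nonlinear models we have treated only the filter \eqref{filter}. Ensemble filters, and filters that inject new directions at each step as in \cite{majda}, may have different exponents.
\end{itemize}

\end{document}
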